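# A Lens Criterion for Nonlinear Propagation Stability in Undirected Networks of Polynomial Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disturbance propagation is studied for nonlinear synchronization processes that are invariant to a common phase shift, and whose subsystems share a linearization with one neutral mode. The network beyond a cutset is assumed to be undirected, with bounded weighted degree and polynomial volume growth. Small persistent disturbances are shown to have peak responses bounded independently of network size, provided that the master stability region contains an explicit lens-shaped set, less its corner at the origin. The real segment of the lens already suffices for the linearized model. For single-input single-output (SISO) subsystems, this segment also gives the nonlinear model a size-independent basin of synchronization. Nevertheless, the lens is sharp up to its boundary. If a SISO subsystem is stable on the segment but not throughout the interior of the lens, and the coupling function has nonzero curvature, then arbitrarily weak tones cause deviations of a fixed size in suitable trees of polynomial growth. The critical damping for swing dynamics with lossy couplings is computed.

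## I. Introduction

A synchronized network is useful only if a small disturbance in one place stays small elsewhere. Roy, Sarker and Xue [1] formalized this requirement as *propagation stability*, under which response energies may not increase across cutsets leading away from the source. They gave a local frequency-domain test for linear or linearized models. For swing dynamics with damping $d$ and largest weighted degree $\Delta$, the test reads $d\ge\sqrt{2\Delta}$, whereas synchronization of an undirected network needs only $d>0$.

The networks that motivate this concept are nonlinear, and are often too lightly damped to pass the test. How much damping do they need to keep disturbances small, however large they are? Can a linearized model answer that question? The usual linearization theorem does not say, because its range of validity depends on the network.

Size-independent nonlinear bounds are available in the string-stability literature under weak-coupling or strict small-gain conditions [3]–[5]. Such conditions exclude a neutral phase mode. Nonlinear extensions of the master stability analysis [2] give network-dependent neighborhoods [6], and simulations show that equal spectra can hide very different basins [7]. The closest analytical results concern unforced media: summable perturbations of oscillator lattices [8], and bounded perturbations of wave trains on the line [9]. They do not treat persistent forcing on irregular graphs.

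This article addresses both questions for phase-invariant models on undirected graphs of polynomial growth. Responses are measured by their peaks, and a size-independent amplification factor is allowed. There are three contributions:

1) Nonlinear propagation stability holds when the master stability region contains a certain lens around the segment $(0,2\Delta]$ (Theorem 1). For the linearized model, the segment suffices (Corollary 1).

2) For SISO subsystems, the segment also guarantees a basin of synchronization whose radius is independent of network size (Theorem 2).

3) For SISO subsystems with curved coupling functions, the whole interior of the lens is needed if all polynomial growth bounds are allowed (Theorem 3).

Thus, linearization correctly predicts size-independent synchronization for these SISO models, but can give the wrong answer for propagation. The cause is rectification. An oscillation produces a steady force proportional to its squared amplitude, and these forces can accumulate along paths on which the oscillation itself decays.

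Two known ideas are used. Lemma 1 applies the two-point computation of $\ell^p$ numerical ranges of symmetric Markov operators [10], [11], after a Doob transform. The treatment of quadratic terms follows the Carleson-norm and martingale arguments of [12], [13].

Section II gives the model, and Section III the definitions. The results are proved in Section IV and applied to swing dynamics in Section V.

## II. Model

The model of [1] is considered with its nonlinear remainder retained:

$$\dot x_i=Ax_i+B\Big(\sum_k g_{ik}(y_k-y_i)+\gamma_iw_i\Big)+n_i(x),\qquad y_i=Cx_i, \tag{1}$$

for $i=1,\dots,N$. The weights $g_{ik}\ge0$ include the global coupling strength, and $g_{ik}>0$ defines an edge from $k$ to $i$. The indicator $\gamma_i$ equals one at the source $s$ and zero elsewhere. Two assumptions are made throughout.

**(A1)** Zero is an algebraically simple eigenvalue of $A$, and the other eigenvalues have negative real parts. With $Av=0$, $\eta^TA=0$ and $\eta^Tv=1$, the number $\mu=\eta^TBCv$ is positive.

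**(A2)** Let $q_i(x)=|Ax_i|^2+\sum_kg_{ik}|x_k-x_i|^2$. There are constants $\beta,r_0>0$ such that $n_i(0)=0$ and

$$|n_i(x)-n_i(x')|\le\beta\,\big(q_i(x)+q_i(x')\big)^{1/2}\,q_i(x-x')^{1/2}$$

whenever the states of $i$ and its incoming neighbors have norm at most $r_0$.

Assumption (A1) says that there is one phase direction $v$, which weak coupling synchronizes. Assumption (A2) says that the remainder is quadratic and unaffected by a common shift along $v$. For bounded weighted degrees, Taylor's theorem and the Cauchy–Schwarz inequality give (A2) for models

$$\dot x_i=F\Big(x_i,\sum_kg_{ik}\Phi_{ik}(x_i,x_k)\Big)$$

with uniformly $C^2$, shift-invariant functions that vanish at the origin and have the linearization in (1).

The *master stability region* is $\mathcal S=\{\lambda\in\mathbb C: A-\lambda BC\text{ is Hurwitz}\}$.

## III. Propagation Stability Definition

As in [1], a cutset $\mathcal V_C$ separates a vertex set $\mathcal V_B$ from the source if $s\notin\mathcal V_B$ and every edge entering $\mathcal V_B$ starts in $\mathcal V_C$. Only the part of the network beyond the cutset is restricted.

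**Definition 1.** The set $\mathcal V_B$ is **admissible**, with parameters $(\Delta,M,D)$, if:

1. $\sum_kg_{ik}\le\Delta$ for all $i\in\mathcal V_B$;
2. $g_{ik}=g_{ki}$ for all $i,k\in\mathcal V_B$;
3. every ball of $r$ hops in the subgraph induced by $\mathcal V_B$ has at most $M(1+r)^D$ vertices.

The third condition holds when subsystems occupy well-separated points in space and links have bounded length. No lower bound is placed on the nonzero weights.

**Definition 2.** Fix $(\Delta,M,D)$. A family of networks (1) is **uniformly propagation stable** if there are $\epsilon_0,K>0$ with the following property. Take any member, source, disturbance, horizon $T$, and separating cutset with $\mathcal V_B$ admissible. If $\epsilon\le\epsilon_0$, $|x_k(t)|\le\epsilon$ on $\mathcal V_C\times[0,T]$, and $|x_i(0)|\le\epsilon$ on $\mathcal V_B$, then

$$|x_i(t)|\le K\epsilon\qquad\text{on }\mathcal V_B\times[0,T].$$

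The definition in [1] uses energies and the factor one. Peaks are used here because they determine whether a nonlinear network stays near its operating point.

The criterion involves the following sets. For $0\le\theta<1$, let

$$\Lambda_\theta=\operatorname{conv}\Big\{1-\frac{\cosh(\theta a+\mathrm j\phi)}{\cosh a}:\ a,\phi\in\mathbb R\Big\}. \tag{2}$$

Each set is compact, contains $\Lambda_0=[0,2]$, and lies in the disk $|\lambda-1|\le1$. It also lies in the sector $|\arg\lambda|\le\arcsin\theta$. Indeed, for $\theta>0$,

$$\cosh\theta a\cos\phi+\sqrt{\theta^{-2}-1}\,|\sinh\theta a\sin\phi|\le\big(1+\theta^{-2}\sinh^2\theta a\big)^{1/2}\le\cosh a.$$

The **lens** is $\Lambda=\Lambda_{1/2}$. For fixed $a$, the points in (2) trace an ellipse centered at $1$, with squared semi-axes

$$X_1=\tfrac12z(1+z),\qquad X_2=\tfrac12z(1-z),\qquad z=1/\cosh a. \tag{3}$$

The union of these filled ellipses is convex, and hence equals $\Lambda$. To see this, consider the convex set $\{X_1-X_2\ge(X_1+X_2)^2,\ X_2\ge0\}$. Each of its points can be moved onto the closed arc (3) by increasing $X_2$. Since $\xi_1^2/X_1+\xi_2^2/X_2$ is jointly convex, the union is a projection of a convex set.

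The lens has corners at $0$ and $2$, and half-width $1/\sqrt8$. For comparison, the SISO test of [1] keeps the negative inverse Nyquist curve out of the entire disk $|\lambda-\Delta|<\Delta$.

## IV. Propagation Stability Analysis

The first result applies to subsystems with any number of channels.

**Theorem 1.** *Suppose that $\Delta\Lambda\setminus\{0\}\subset\mathcal S$. Then, for all $M,D,\beta,r_0$, the networks (1) satisfying (A1)–(A2) are uniformly propagation stable.*

Some notation and three lemmas precede the proof. By rescaling $B$ and the weights, assume $\Delta=1$. The symbol $\lesssim$ hides constants that depend only on the subsystem and on $M,D,\beta,r_0$, and $c$ denotes positive constants of this kind. Write $\langle t\rangle=1+t$. Absolute values, products and inequalities are taken vertex by vertex. The maximum norm over vertices, and its induced norm, are written $\|\cdot\|$.

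Let $L$ be the principal submatrix of the Laplacian on $\mathcal V_B$. Then $P=I-L$ is symmetric, nonnegative and substochastic, and $\kappa=L\mathbf 1$ lists the weights received from the cutset. From now on, $x$ denotes the states in $\mathcal V_B$, and $q(x)$ is evaluated with zeros on the cutset. Thus

$$\dot x=(I\otimes A-L\otimes BC)x+f, \tag{4}$$

where, for small states and cutset states bounded by $\epsilon$,

$$|f|\lesssim q(x)+\epsilon\kappa. \tag{5}$$

Set $\Pi=v\eta^T$ and

$$U_t(\lambda)=e^{t(A-\lambda BC)},\qquad p_t=e^{-\mu tL},\qquad R_t=(I+\langle t\rangle L)^{-1}.$$

The matrices $p_t$ and $R_t$ are nonnegative and substochastic. For $F(\lambda)=\sum F_r\lambda^r$, write $F(L)=\sum L^r\otimes F_r$. The transition matrix of (4) is then $U_t(L)$.

**Lemma 1.** *Let $G\ge0$ satisfy $\sum_iG_i\le1$ and $PG\le(1+\delta)G$, with $\delta>0$. If $\operatorname{dist}(\lambda,\Lambda_\theta)>\delta$, then*

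$$|(\lambda-L)^{-1}G|\le\frac{G^\theta}{\operatorname{dist}(\lambda,\Lambda_\theta)-\delta}.$$

*Proof.* The support of $G$ is a union of connected components, so assume $G>0$. Put $\nu=2/(1-\theta)$. For $u=Gz$, define $\|u\|_G^\nu=\sum G_i^2|z_i|^\nu$. Suppose $\|u\|_G=1$. By symmetry,

$$\sum_iG_i|z_i|^{\nu-2}\bar z_i(Pu)_i=\tfrac12\sum_{i,k}P_{ik}G_iG_k\big(|z_i|^{\nu-2}\bar z_iz_k+|z_k|^{\nu-2}\bar z_kz_i\big). \tag{6}$$

If $z_iz_k=0$, the bracket vanishes. Otherwise it equals

$$\big(|z_i|^\nu+|z_k|^\nu\big)\frac{\cosh(\theta a+\mathrm j\phi)}{\cosh a},\qquad e^{2a}=|z_i/z_k|^\nu,\quad\phi=\arg(\bar z_iz_k).$$

The weights $\frac12P_{ik}G_iG_k(|z_i|^\nu+|z_k|^\nu)$ sum to at most $1+\delta$. Hence (6) lies in $(1+\delta)(1-\Lambda_\theta)$, and so within $\delta$ of $1-\Lambda_\theta$. Hölder's inequality gives

$$\|(\lambda-L)u\|_G\ge\big(\operatorname{dist}(\lambda,\Lambda_\theta)-\delta\big)\|u\|_G.$$

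The result follows from $\|G\|_G\le1$ and $|u_i|\le G_i^\theta\|u\|_G$. ∎

The next lemma compares the network with the first-order consensus process $p_t$.

**Lemma 2.** *Let $\theta_0\in\{0,\frac12\}$, and suppose that $\Lambda_{\theta_0}\setminus\{0\}\subset\mathcal S$. Let $F_t(\lambda)$ be any of $U_t(\lambda)-e^{-\mu t\lambda}\Pi$, $\partial_tU_t(\lambda)$, or $\lambda e^{-\mu t\lambda}$. Then, for some constant $c_0$,*

$$|F_t(L)_{ik}|\lesssim\langle t\rangle^{-17/18}(R_t)_{ik}+\langle t\rangle^{-D-2}(R_t)_{ik}^{\theta_0}\,\mathbf 1\big[\operatorname{dist}(i,k)\le c_0\langle t\rangle\big]. \tag{7}$$

*In particular,*

$$\|U_t(L)\|\lesssim1,\qquad\|\partial_tU_t(L)\|+\|Lp_t\|\lesssim\langle t\rangle^{-17/18}. \tag{8}$$

*Proof.* First expand in powers of $P$. By Cauchy's estimate on $|1-\lambda|=4$, the coefficient of $P^r$ in $F_t(L)$ is $\lesssim e^{c't}4^{-r}$ for some $c'$. The coefficient in $R_t$ is at least $2^{-r-1}/\langle t\rangle$. Therefore

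$$|F_t(L)_{ik}|\lesssim\langle t\rangle e^{c't}2^{-\operatorname{dist}(i,k)}(R_t)_{ik}.$$

This proves (7) for bounded $t$. It also proves (7) for $\operatorname{dist}(i,k)>c_0\langle t\rangle$, if $c_0$ is large.

Now let $t$ be large. Fix $\theta<1$ with $(\theta-\frac12)/(18(1-\theta))\ge D+2$, and an angle $\psi\in(\arcsin\theta,\pi/2)$. Let $G$ be column $k$ of $R_t$. It satisfies the hypotheses of Lemma 1 with $\delta=1/\langle t\rangle$, and

$$F_t(L)_{ik}=\frac1{2\pi\mathrm j}\oint F_t(\lambda)\,(1+\langle t\rangle\lambda)\,\big((\lambda-L)^{-1}G\big)_i\,d\lambda.$$

By (A1), for small $\lambda$ the matrix $A-\lambda BC$ has one eigenvalue $-\mu\lambda+O(\lambda^2)$, with projector $\Pi+O(\lambda)$. The other eigenvalues are uniformly stable. Hence $\mathcal S$ contains a sector $\{0<|\lambda|\le\rho,\ |\arg\lambda|\le\psi\}$ with $\rho$ small. The contour is chosen in two parts.

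The inner part consists of the segments $\arg\lambda=\pm\psi$, $c_1\delta\le|\lambda|\le\rho$, joined by a circular arc to the left of the origin. For $c_1$ large, on this part

$$\operatorname{dist}(\lambda,\Lambda_\theta)-\delta\ge c|\lambda|,\qquad|F_t(\lambda)|\lesssim|\lambda|e^{-ct|\lambda|}.$$

By Lemma 1, it contributes $\lesssim\langle t\rangle^{-1}G_i^\theta$.

The outer part is a fixed curve joining $\rho e^{\pm\mathrm j\psi}$ around the right of $\Lambda_{\theta_0}$. Since $\mathcal S$ is open, the curve can be taken in $\mathcal S\cap\{\operatorname{Re}\lambda>0\}$ and disjoint from $\Lambda_{\theta_0}$. By Lemma 1 with $\theta_0$, it contributes $\lesssim e^{-ct}G_i^{\theta_0}$.

If $G_i^{1-\theta}\ge\langle t\rangle^{-1/18}$, then $G_i^\theta\le\langle t\rangle^{1/18}G_i$. Otherwise $G_i^\theta\le\langle t\rangle^{-D-2}G_i^{1/2}$. This proves (7). Summing over $k$ with the growth bound gives (8). ∎

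Forcing terms are measured through the consensus response to their absolute values:

$$\|f\|_*=\sup_t\|f(t)\|+\sup_t\|(p*|f|)(t)\|,\qquad(p*f)(t)=\int_0^\infty p_rf(t-r)\,dr.$$

For an interval $W$, write $\|f\|_W=\|f\mathbf 1_W\|_*$. This norm is monotone in $|f|$ and invariant under time shifts. It is not increased by a nonnegative substochastic matrix that commutes with $L$. Further,

$$\big\||ff'|^{1/2}\big\|_*^2\le\|f\|_*\|f'\|_*,\qquad\|\kappa\|_*\le1+1/\mu. \tag{9}$$

The first bound is the Cauchy–Schwarz inequality. The second follows from $\mu p_r\kappa=-\partial_rp_r\mathbf 1$.

**Lemma 3.** *Let $x$ be the zero-state response of (4) to a bounded input $f$. If $(0,2]\subset\mathcal S$, then $\sup_t\|x(t)\|\lesssim\|f\|_*$. If $\Lambda\setminus\{0\}\subset\mathcal S$, then also $\|q(x)\|_*\lesssim\|f\|_*^2$.*

*Proof.* Write $x=v\vartheta+e$, where $\vartheta=p*\eta^Tf$. Clearly $|\vartheta|\lesssim\|f\|_*$. For $\tau=2,4,8,\dots$, define

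$$Z_\tau(t)=\int_0^\tau(I+\tau L)^{-1}|f|(t-r)\,dr.$$

Then $\|Z_\tau\|_*\le\tau\|f\|_*$. Next insert

$$(I+\tau L)^{-1}=\frac\mu\tau\int_0^\infty e^{-\mu r'/\tau}p_{r'}\,dr'$$

and integrate first along the lines $r'-r=u$. This gives

$$Z_\tau\le\|f\|_*\,\frac\mu\tau\int_{-\tau}^\infty e^{-\mu\max(u,0)/\tau}\,du=(1+\mu)\|f\|_*.$$

The same representation shows that $R_r\le2(I+\tau L)^{-1}$ when $\tau/2\le\langle r\rangle\le\tau$. Thus (7) yields $|e|\lesssim e_1+e_2$, where $e_1=\sum_\tau\tau^{-17/18}Z_\tau$ and $e_2$ is the convolution of $|f|$ with the last term of (7). The growth bound gives $e_2\lesssim\sup\|f\|$, which proves the first claim.

For the second claim, take $\theta_0=\frac12$. The Cauchy–Schwarz inequality and the growth bound give

$$e_1^2\lesssim\sum_\tau\tau^{-3/2}Z_\tau^2,\qquad e_2(t)^2\lesssim\int_0^\infty\langle r\rangle^{-2}R_r|f|^2(t-r)\,dr.$$

The bound on $e_2^2$ is the step that needs the lens. Since $\|Z_\tau^2\|_*\lesssim\tau\|f\|_*^2$, it follows that $\||e|^2\|_*\lesssim\|f\|_*^2$. The same then holds for $q(e)\lesssim(I+P)|e|^2$.

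Finally, a direct expansion gives

$$q(v\vartheta)=|v|^2\big(2\vartheta L\vartheta-L\vartheta^2\big). \tag{10}$$

Hence $(\partial_t+\mu L)\vartheta^2=2\vartheta\,\eta^Tf-\mu|v|^{-2}q(v\vartheta)$. Convolving with $p$ and using $\vartheta^2\ge0$ yields $p*q(v\vartheta)\lesssim\|f\|_*^2$. The claim follows from $q(x)\le2q(v\vartheta)+2q(e)$. ∎

*Proof of Theorem 1.* Extend the solution by $x(t)=(1+t)x(0)$ on $[-1,0]$. It is then a zero-state response of (4), with $|f|\lesssim\epsilon$ on $[-1,0]$. The function $Q(t)=\|q(x)\|_{[-1,t]}$ is continuous and starts at zero. While $\|x\|\le r_0$, (5) and (9) give $\|f\|_{[-1,t]}\lesssim\epsilon+Q(t)$. By Lemma 3,

$$\|x(t)\|\lesssim\epsilon+Q(t),\qquad Q(t)\lesssim(\epsilon+Q(t))^2. \tag{11}$$

For small $\epsilon>0$, the second inequality excludes $Q(t)=\epsilon$. Thus $Q<\epsilon$ and $\|x\|\lesssim\epsilon$. In particular, $\|x\|$ never reaches $r_0$ on $[0,T]$. ∎

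When there is no remainder, $\|f\|_*\lesssim\epsilon$, and only the first part of Lemma 3 is needed.

**Corollary 1.** *If $(0,2\Delta]\subset\mathcal S$, then the linearized networks ($n_i\equiv0$) are uniformly propagation stable for all $M,D$.*

### A. SISO Case: Size-Independent Synchronization

In this subsection and the next, the subsystem is SISO and only the segment condition is assumed. Normalize $Cv=1$, so that $\mu=\eta^TB$.

**Theorem 2.** *Let the subsystem be SISO, with $(0,2\Delta]\subset\mathcal S$. For all $M,D,\beta,r_0$, there are $\epsilon_0,K>0$ with the following property. Consider a connected, undisturbed network satisfying (A1)–(A2), whose entire vertex set is admissible. If $\|x(0)\|\le\epsilon_0$, then $\|x(t)\|\le K\|x(0)\|$ for all $t\ge0$, and all states converge to a common multiple of $v$.*

Without the lens, $q(x)$ is controlled through the velocity $\dot x$.

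**Lemma 4.** *Every solution of (4) on a bounded interval $W$ satisfies*

$$\|q(x)\|_W\lesssim\sup_W\|x\|^2+\|f\|_W^2+\int_W\|\dot x\|^2\,dt.$$

*Proof.* Applying $\eta^T$ to (4) gives $\mu Ly=\eta^T(f-\dot x)$. Since $Ax=\dot x+BLy-f$, it follows that $|Ax|\lesssim|\dot x|+|f|$. Also $|x-vy|\lesssim|Ax|$, so

$$q(x)\lesssim(I+P)|Ax|^2+q(vy).$$

The first term obeys the required bound. For the second, put $z=\eta^Tx-y$, so that $|z|\lesssim|Ax|$. By (10),

$$\mu|v|^{-2}q(vy)=-(\partial_t+\mu L)y^2-2\partial_t(yz)+2\dot yz+2y\,\eta^Tf.$$

Restrict to $W$ and convolve with $p$. The last two terms are bounded directly. Integrating the first two by parts leaves boundary terms $\lesssim\sup_W\|x\|^2$, and a multiple of $(Lp)*(yz)$. Since $|Lp_r|\le(I+P)p_r$ entrywise, this convolution is

$$\lesssim\sup_W\|x\|\Big(\|f\|_W+\int_{r\ge0,\ t-r\in W}\|Lp_r\|\,\|\dot x(t-r)\|\,dr\Big).$$

By (8), $\|Lp_r\|$ is square-integrable, which completes the proof. ∎

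**Lemma 5.** *There is $\sigma>0$ with the following property. Suppose that a solution of (1) on $[0,T]$ has $\|x\|\le Y\le r_0$, cutset states bounded by $\epsilon\le\sigma$, and $\|q(x)\|_{[0,T]}\le\sigma$. Then*

$$\|\dot x(t)\|\lesssim b(t):=\epsilon+Y\langle t\rangle^{-5/9}.$$

*Proof.* Assume $Y>0$, and define the finite number

$$H=1+\sup_{0\le h\le t\le T}\frac{\|x(t)-x(t-h)\|}{\langle h\rangle^{2/3}\,b(t)}.$$

By (A2), $\|\dot x(t)-\dot x(t-r)\|\lesssim\|x(t)-x(t-r)\|+\epsilon$. Averaging over $r\in[0,1]$ gives $\|\dot x(t)\|\lesssim Hb(t)$ for $t\ge1$. This bound is immediate for $t<1$. It therefore suffices to bound $H$.

Fix $h\le t$, and set $\tau=\tau_0\langle h\rangle^{6/5}$, with $\tau_0\ge1$ to be chosen. Let $\xi=x-x(\cdot-h)$ and $\tilde f=f-f(\cdot-h)$. If $t<8\tau$, then

$$\|\xi(t)\|\le2Y\lesssim\tau_0\langle h\rangle^{2/3}b(t).$$

Suppose instead that $t\ge8\tau$, and let $W=[t-2\tau,t]$. The pair $(\xi,\tilde f)$ solves (4) on $W$. By (A2) and (9),

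$$\|\tilde f\|_W\lesssim\sqrt\sigma\,\|q(\xi)\|_W^{1/2}+\epsilon.$$

By Lemma 4,

$$\|q(\xi)\|_W^{1/2}\lesssim\big(\langle h\rangle^{2/3}+\sqrt\tau\big)Hb(t)+\|\tilde f\|_W.$$

For small $\sigma$, these combine to give $\|\tilde f\|_W\lesssim\sqrt{\sigma\tau_0}\,H\langle h\rangle^{2/3}b(t)+\epsilon$.

Now average the identity

$$\xi(t)=U_r(L)\xi(t-r)+\int_0^rU_{r'}(L)\tilde f(t-r')\,dr'$$

over $r\in[\tau,2\tau]$. By Lemma 3, the integral is $\lesssim\|\tilde f\|_W$. For the other term, write

$$\xi(t-r)=-\partial_r\int_r^{r+h}\big(x(t-r')-x(t)\big)\,dr'$$

and integrate by parts. By (8), its average is

$$\lesssim h\,\tau^{-17/18}\,\tau^{2/3}Hb(t)\le\tau_0^{-5/18}H\langle h\rangle^{2/3}b(t).$$

Altogether, $H\lesssim(\tau_0^{-5/18}+\sqrt{\sigma\tau_0})H+\tau_0$. Choosing $\tau_0$ large and then $\sigma$ small bounds $H$. ∎

*Proof of Theorem 2.* Proceed as for Theorem 1, with $\epsilon=\|x(0)\|$. The first inequality in (11) still holds. There is no cutset, so Lemma 5 applies with cutset bound zero while $Q\le\sigma$. It gives $\int\|\dot x\|^2\lesssim\sup\|x\|^2$. Lemma 4 then gives the second inequality in (11). As before, $Q<\epsilon$ and $\|x\|\lesssim\epsilon$ for all time.

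Here $p_t$ is doubly stochastic. Summing $p*q(x)$ over the vertices therefore shows that $q(x)$, and hence $f$, is integrable in time. By connectedness, $U_t(L)$ converges to a projector onto the span of $\mathbf 1\otimes v$. Dominated convergence completes the proof. ∎

### B. SISO Case: Necessity of the Lens

Corollary 1 and Theorem 2 might suggest that the lens is an artifact of the proof. To show that it is not, consider

$$\dot x_i=Ax_i+B(u_i+\gamma_iw_i),\qquad u_i=\sum_kg_{ik}\,\varphi(y_k-y_i), \tag{12}$$

where $\varphi$ is $C^2$, $\varphi(0)=0$, $\varphi'(0)=1$ and $\varphi''(0)\ne0$. This model satisfies (A2).

**Theorem 3.** *Let the subsystem be SISO and satisfy (A1). Suppose that $(0,2\Delta]\subset\mathcal S$, but that some interior point of $\Delta\Lambda$ is outside $\mathcal S$. Then there are $M$, $\omega$ and $Y>0$ such that, for every sufficiently small $\epsilon>0$, some network (12) has the following properties:*

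1. *The vertices other than the source form an admissible tree with parameters $(\Delta,M,12)$.*
2. *In the zero-state response to $w_s=\epsilon\cos\omega t$, the source state stays $O(\epsilon)$, while $|x_i(t)|>Y$ for some $i\ne s$ and some $t$.*

*Proof.* Again take $\Delta=1$. The interior of $\Lambda$ is connected and meets $\mathcal S$. It therefore contains a point $\lambda$ at which $A-\lambda BC$ has an imaginary eigenvalue $\mathrm j\omega$. This point is not real, because the segment is stable. The subsystem transfer function $T(s)$ has a simple pole at zero with residue $\mu$, so $\omega\ne0$ and $T(\mathrm j\omega)=-1/\lambda$.

Since $\lambda$ lies strictly inside one of the ellipses (3), there are $a>0$ and $\chi\in\mathbb C$ with

$$1-\lambda=2g\cosh\chi,\qquad g=\frac1{2\cosh a},\qquad0\le\operatorname{Re}\chi<a/2. \tag{13}$$

*Step 1: the networks.* A *spacer* is a rooted tree with edge weights $1/8$. Its vertices at depths $1,2,4,8,\dots$ have four children, and the others have one. It has between $r^2$ and $4r^2$ vertices at depth $r\ge1$.

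A *cell* contains a path $1,\dots,n_0$ with edge weights $g$, called its *channel*. Vertex $1$ also receives an edge of weight $g$ from the source. Each channel vertex is joined to the roots of $J$ spacers, by edges of weight $g'=(1-2g)/J$. In a cell of generation $k$, the spacers end at depth $\ell_k=n_0^{2^k}$.

Start with one cell of generation $1$. Join each spacer leaf, with weight $g$, to vertex $n_0$ of its own cell of the next generation. Stop at a generation $k_*$ with $(1-g^{n_0})^{k_*}\le\frac12$. Each leaf of that generation instead receives an edge of weight $g$ from the source. The source has no incoming edges, so $|x_s|+|\dot x_s|\lesssim\epsilon$.

The integer $J\ge2$ is fixed in Step 3, and $n_0$ is large and even. Constants may depend on $J$ and $\varphi$, but not on $n_0$, $\epsilon$ or $Y$. All weighted in-degrees are at most one.

To check growth, note that a ball of radius $r$ has $\lesssim\langle r\rangle^4$ vertices in any one cell. A cell of generation $k$ has at most $\ell_k^4$ vertices, so the first $k$ generations have at most $2\ell_k^8$. Let $k$ be the last generation with $\ell_k\le2r$, or zero if there is none. The ball cannot cross a spacer of a later generation.

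If the ball meets the first $k$ generations, it therefore meets $\lesssim\langle r\rangle^8$ cells. Otherwise it meets only one cell and $\lesssim\langle r\rangle^4$ of that cell's children. Thus $D=12$ is valid.

*Step 2: the static response.* Let $o$ be vertex $n_0$ of the first cell, and let $G$ be column $o$ of $L^{-1}$. For the walk with transition matrix $P$ started at $o$, $\kappa_iG_i$ is the probability of absorption at $i$. On first entering each generation, the walk runs straight down the channel and is absorbed with probability $g^{n_0}$. By the choice of $k_*$,

$$\sum_{\text{cells}}gG_1\ge\tfrac12, \tag{14}$$

where $G_n$ denotes the value at channel vertex $n$ of a cell.

The vector $G$ is also the voltage when a unit current enters at $o$ and the source is grounded. The resistance from a spacer root to ground, through its descendants, is bounded independently of $J$ and $n_0$. Indeed, split a unit flow evenly down the spacer, and then along the next channels. Its energy is at most $\sum_r8/r^2+(n_0+1)/(g\ell_1^2)$.

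The spacers at each channel vertex therefore have total conductance to ground at least $1-2g-O(1/J)$. With $G_0=0$, Kirchhoff's law gives

$$G_{n+1}+G_{n-1}\ge2\cosh(a')\,G_n\qquad(1\le n<n_0),$$

where $a'\to a$ as $J\to\infty$. By induction, $G_{n+1}\ge e^{a'}G_n$.

In a spacer of depth $\ell$, compare $G$ with the radial harmonic function that vanishes at depth $\ell$. Since $\sum_{r<r'\le\ell}(r')^{-2}\gtrsim1/\langle r\rangle$ for $r\le\ell/2$, this gives

$$G_i\gtrsim G_1e^{a'n}/\langle r\rangle \tag{15}$$

at depth $r\le\ell/2$ below channel vertex $n$. The channel vertex itself satisfies (15) with $r=0$.

*Step 3: a test function.* Let $L_\infty$ be the Laplacian of an infinite spacer, with $g'$ added to its diagonal at the root. Let $\zeta$ be the root column of $(L_\infty-\lambda)^{-1}$. The operator $L_\infty$ is self-adjoint, with spectrum in $[0,2]$. On that interval, polynomials of degree below $r$ approximate $1/(z-\lambda)$ within $O(e^{-cr})$. Hence, as in [14], $|\zeta|=O(e^{-cr})$ at depth $r$, uniformly in $J$.

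Define $\phi_0=0$, $\phi_1=1$, and

$$g(\phi_{n+1}+\phi_{n-1})=\big(1-\lambda-Jg'^2\zeta_{\rm root}\big)\phi_n.$$

On each spacer attached at $n$, set $\phi=g'\phi_n\zeta$. Then $(L-\lambda)\phi=0$ in a cell, except at vertex $n_0$ and the leaves. The term $Jg'^2\zeta_{\rm root}$ is $O(1/J)$. By (13), $J$ can thus be fixed so that

$$|\phi_n|\lesssim e^{a''n}\quad\text{for some }a''<a'/2. \tag{16}$$

*Step 4: consequences of a small response.* Suppose that $\|x(t)\|\le Y$ for all $t$, where $Y$ is small and $\epsilon\le Y$. Write

$$u=-Ly+\kappa y_s+m,\qquad e_i=\sum_kg_{ik}(y_k-y_i)^2,$$

where the sum includes the source. Since $\varphi''(0)\ne0$, all $m_i$ have the same sign, and $|m_i|$ is comparable to $e_i$. Also $u_i^2\lesssim e_i$.

Let $\vartheta=\eta^Tx$, so that $\dot\vartheta=\mu u$. Then $x=v\vartheta+\rho$, where $\rho=S*u$ and $S(t)=e^{At}(I-\Pi)B$ decays exponentially. Put $z=CS*\vartheta/\mu$, so that $|z|\lesssim Y$ and $C\rho=\dot z$. Convolving

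$$\dot\vartheta+\mu L\vartheta=\mu(m+\kappa y_s-L\dot z)$$

with $p$ gives

$$p*m=\vartheta/\mu-p*(\kappa y_s)+Lz-\mu(L^2p)*z.$$

By (8), $\|L^2p_t\|\le\|Lp_{t/2}\|^2$ is integrable. Hence $|p*m|\lesssim Y$, and so $\|e\|_*\lesssim Y$. Moreover,

$$|\rho|^2\lesssim|S|*e,\qquad q(x)\lesssim e+(I+P)|\rho|^2+\epsilon^2\kappa.$$

Thus $\|q(x)\|_*\lesssim Y$. For small $Y$, Lemma 5 gives

$$\limsup_{t\to\infty}\|\dot x(t)\|\lesssim\epsilon. \tag{17}$$

*Step 5: the contradiction.* Denote time averages by bars, and averages against $e^{-\mathrm j\omega t}$ by hats. They are taken along a sequence of horizons on which they all converge.

Boundedness of $\vartheta$ gives $\bar u=0$, so $\bar y_o-\bar y_s=\sum_iG_i\bar m_i$. Hence $\sum_iG_i\bar e_i\lesssim Y$. By (14), some cell has $\sum_{i\in\text{cell}}G_i\bar e_i\lesssim YG_1$. In that cell, (15) gives

$$\bar e_i\lesssim Ye^{-a'n}\langle r\rangle\qquad(r\le\ell/2). \tag{18}$$

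Boundedness of $x$ gives $\hat y=T(\mathrm j\omega)\hat u=-\hat u/\lambda$. Therefore

$$(L-\lambda)\hat y=\kappa\hat y_s+\hat m,\qquad|\hat y_s|=\frac{\epsilon}{2|\lambda|},\qquad|\hat y_i|\lesssim\bar e_i^{1/2}. \tag{19}$$

Also $|\dot m_i|\lesssim e_i^{1/2}\max_k|\dot y_k|$. Integration by parts and (17) yield $|\hat m_i|\lesssim\epsilon\,\bar e_i^{1/2}$.

Restrict $\phi$ to the part of the chosen cell with $n<n_0$ and $r<\ell/2$, and set it to zero elsewhere. Pairing it with (19) and using the symmetry of $L$ gives

$$g\hat y_s=\sum_i\big((L-\lambda)\phi\big)_i\hat y_i-\sum_i\phi_i\hat m_i.$$

The first sum involves only channel vertices $n_0-1,n_0$ and depths $\ell/2-1,\ell/2$. By (16), (18) and the decay of $\zeta$,

$$\epsilon\lesssim e^{-(a'/2-a'')n_0}+\ell^3e^{-c\ell}+\epsilon\sqrt Y.$$

Fix $Y$ small enough to absorb the last term. Since $\ell\ge n_0$, the resulting inequality fails for each fixed $\epsilon$ once $n_0$ is large. ∎

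Equation (13) explains the shape of the lens. Along a channel, an oscillation decays like $e^{-n\operatorname{Re}\chi}$, while the static restoring influence of the cutset decays like $e^{-an}$. Inside the lens, the *square* of the oscillation can decay more slowly than the restoring influence.

## V. Example

Consider the planar subsystem of [1], with a lossy coupling of Sakaguchi–Kuramoto type [15]:

$$\ddot y_i+d\,\dot y_i=\sum_kg_{ik}\frac{\sin(y_k-y_i-\alpha)+\sin\alpha}{\cos\alpha}+\gamma_iw_i,\qquad0<|\alpha|<\pi/2.$$

Here $T(s)=1/(s^2+ds)$, $\mu=1/d$ and $\varphi''(0)=\tan\alpha$. The master stability region is

$$\mathcal S=\{\lambda:(\operatorname{Im}\lambda)^2<d^2\operatorname{Re}\lambda\},$$

which contains the positive real axis for every $d>0$.

On the ellipse (3), the largest value of $(\operatorname{Im}\lambda)^2/\operatorname{Re}\lambda$ is

$$\max_{\xi^2\le X_1}\frac{X_2(1-\xi^2/X_1)}{1-\xi}=\frac{2X_2}{1+\sqrt{1-X_1}}.$$

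The critical damping is therefore given by

$$d_*^2=\Delta\max_{0\le z\le1}\frac{z(1-z)}{1+\sqrt{(1-z)(2+z)/2}},\qquad d_*\approx0.375\sqrt\Delta.$$

For admissible networks, the results give the following picture:

- For every $d>0$, the linearized model is uniformly propagation stable. Connected, undisturbed nonlinear networks have a basin of synchronization of size-independent radius.
- For $d>d_*$, the nonlinear model is uniformly propagation stable for all $M,D$. The value $d_*$ is about $27\%$ of the damping $\sqrt{2\Delta}$ in the energy test of [1].
- For $0<d<d_*$, arbitrarily weak tones produce deviations of a fixed size in a family of trees with a common polynomial growth bound.

The boundary case $d=d_*$ is not decided. For lossless couplings ($\alpha=0$), the first two statements remain true, but Theorem 3 does not apply. Finally, $d_*$ is a worst case over graphs of polynomial growth, and a particular family, such as a regular lattice, may need less damping.
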